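# A short proof of the convergence rate of the AMQ method over sphere constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The AMQ method of Beck and Sharon minimizes a smoothed, ℓ₁-regularized quadratic form over a product of two spheres. Their main theorem is an explicit $O(1/\sqrt N)$ bound on the smallest Riemannian gradient norm among the first $N+1$ iterates. We give a short, self-contained proof that needs no lifted problem, curve on the manifold, search direction or step size. It lowers the numerical constant in the theorem from $4$ to $2\sqrt2$. Changing one line gives $1+\sqrt2$, which is the best constant valid for all $N$.

**Keywords:** alternating minimization; sphere constraints; iteratively reweighted least squares; power method; rate of convergence

**Mathematics Subject Classification:** 90C26, 90C30

## 1. Introduction

This note concerns the problem

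$$
\min_{\mathbf x=(\mathbf x_1,\mathbf x_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}}\left\{\mathbf x^T\mathbf S\mathbf x+\tau_1\|\mathbf H_1\mathbf x_1\|_1+\tau_2\|\mathbf H_2\mathbf x_2\|_1:\ \|\mathbf x_1\|_2=\|\mathbf x_2\|_2=1\right\},\tag{1.1}
$$

with $\mathbf S$ symmetric, $\mathbf H_i\in\mathbb R^{h_i\times d_i}$ and $\tau_i\ge0$. Its special cases include sparse versions of canonical correlation analysis and of the singular value decomposition. Beck and Sharon [1] introduced the AMQ method for a smoothed form of (1.1), and their main result [1, Theorem 3.1] is its rate of convergence.

### 1.1. Earlier work

#### 1.1.1. Riemannian descent

The proof in [1] first lifts the smoothed problem to one with two additional vectors of variables. It then proves a descent lemma for quadratic forms along a curve in the feasible set. A Riemannian gradient step along this curve, with a separate rule when a block of the gradient vanishes, gives sufficient decrease. Finally, the estimate is carried from the lifted problem back to the smoothed one.

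Peng and Vidal [2] and Li et al. [3] obtained sublinear rates for general majorization-minimization methods on manifolds. To get an explicit bound for AMQ from such results, one must still estimate their smoothness constants on the product of spheres.

#### 1.1.2. Power iterations

Horst [4] proposed a blockwise power iteration for maximizing a quadratic form over a product of spheres. Journée et al. [5, Section 3] analyzed power iterations by maximizing the linearization of a convex function, and noted that a shift by a multiple of the identity supplies the convexity. Erdogdu et al. [6] controlled the Riemannian gradient on a product of spheres through gaps of the form $\|\mathbf p_i\|-\mathbf p_i^T\mathbf x_i$. Kileel and Pereira [7] and Wang et al. [8] related the progress of shifted power methods for tensors to the Riemannian gradient.

Our contribution is to observe that these ideas replace the Riemannian descent argument of [1] and improve its constant. The proof in [1] shifts the quadratic subproblem to make it convex. We shift it the other way, to make it concave. It then lies below its linearization, whose minimum over the spheres is explicit. The two resulting inequalities, (3.2) and (3.4), are of the kinds used in [5] and [6], respectively. The spectral bounds in Lemma 2.1(c) and the final summation are as in [1]. Everything needed is proved below.

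Section 2 states the smoothed problem and its quadratic upper bound. Section 3 recalls the method and proves the theorem. Section 4, which is not needed for that proof, determines the best constant.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The two blocks of $\mathbf u\in\mathbb R^{d_1+d_2}$ are $\mathbf u_1$ and $\mathbf u_2$. The feasible set of (1.1) is $\mathcal M$, so $\|\mathbf x\|=\sqrt2$ for every $\mathbf x\in\mathcal M$. The orthogonal projection onto the tangent space at $\mathbf x\in\mathcal M$ and the Riemannian gradient are given by

$$
(\mathcal P_{\mathbf x}\mathbf u)_i=\mathbf u_i-(\mathbf u_i^T\mathbf x_i)\mathbf x_i,\qquad \nabla_{\mathcal M}F(\mathbf x)=\mathcal P_{\mathbf x}\nabla F(\mathbf x).
$$

Our $\mathbf x_1,\mathbf x_2,\mathbf H_1,\mathbf H_2,\mathcal M$ are the $\mathbf a,\mathbf b,\mathbf H^{\mathbf a},\mathbf H^{\mathbf b},\mathcal M^S$ of [1].

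## 2. The smoothed model

Fix $\eta>0$. The smoothed problem is to minimize over $\mathcal M$ the function

$$
F(\mathbf x)=\mathbf x^T\mathbf S\mathbf x+\sum_{i=1}^2\tau_i\sum_{j=1}^{h_i}z_{ij}(\mathbf x),\qquad z_{ij}(\mathbf x)=\sqrt{(\mathbf H_i\mathbf x_i)_j^2+\eta^2}.\tag{2.1}
$$

Its minimum $F_{\rm opt}$ exists by compactness. Let $\mathbf D_i(\mathbf x)$ be the diagonal matrix with entries $\tau_i/(2z_{ij}(\mathbf x))$, $j=1,\dots,h_i$, and let

$$
\mathbf Q(\mathbf x)=\mathbf S+\begin{pmatrix}\mathbf H_1^T\mathbf D_1(\mathbf x)\mathbf H_1&\mathbf 0\\ \mathbf 0&\mathbf H_2^T\mathbf D_2(\mathbf x)\mathbf H_2\end{pmatrix}.
$$

The constant of [1, Theorem 3.1] is $\tilde L=2(\beta-\alpha)$, where

$$
\alpha=\min\{\lambda_{\min}(\mathbf S),0\},\qquad \beta=\lambda_{\max}(\mathbf S)+\frac1{2\eta}\max_{i=1,2}\tau_i\lambda_{\max}(\mathbf H_i^T\mathbf H_i).
$$

The following facts are standard for iteratively reweighted least squares; see [9, 10] for background.

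**Lemma 2.1.** *Let $\mathbf x,\mathbf y\in\mathbb R^{d_1+d_2}$ and $\mathbf Q=\mathbf Q(\mathbf x)$. Then*

*(a) $\nabla F(\mathbf x)=2\mathbf Q\mathbf x$;*

*(b) $F(\mathbf y)-F(\mathbf x)\le\mathbf y^T\mathbf Q\mathbf y-\mathbf x^T\mathbf Q\mathbf x$;*

*(c) $\alpha\mathbf I\preceq\mathbf Q\preceq\beta\mathbf I$.*

*Proof.* Part (a) is the chain rule. For (b), rearrange $(z_{ij}(\mathbf y)-z_{ij}(\mathbf x))^2\ge0$ as

$$
z_{ij}(\mathbf y)-z_{ij}(\mathbf x)\le\frac{z_{ij}(\mathbf y)^2-z_{ij}(\mathbf x)^2}{2z_{ij}(\mathbf x)}=\frac{(\mathbf H_i\mathbf y_i)_j^2-(\mathbf H_i\mathbf x_i)_j^2}{2z_{ij}(\mathbf x)}.
$$

Multiply by $\tau_i$, sum over $i$ and $j$, and add $\mathbf y^T\mathbf S\mathbf y-\mathbf x^T\mathbf S\mathbf x$ to both sides. Part (c) holds because $z_{ij}\ge\eta$ gives $\mathbf 0\preceq\mathbf D_i(\mathbf x)\preceq\frac{\tau_i}{2\eta}\mathbf I$. □

## 3. The method and its rate

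### 3.1. The AMQ iteration

Substituting the weights into the quadratic subproblem puts [1, Algorithm 3.1] in the following form.

**Algorithm 3.1 (AMQ).** Choose $\mathbf x^{(0)}\in\mathcal M$. For $k=0,1,2,\dots$, choose any

$$
\mathbf x^{(k+1)}\in\operatorname*{argmin}_{\mathbf y\in\mathcal M}\ \mathbf y^T\mathbf Q(\mathbf x^{(k)})\,\mathbf y .
$$

### 3.2. Convergence

#### 3.2.1. The decrease in one iteration

**Lemma 3.1** (sufficient decrease). *For every $k\ge0$,*

$$
\|\nabla_{\mathcal M}F(\mathbf x^{(k)})\|^2\le2\sqrt2\,\tilde L\left(F(\mathbf x^{(k)})-F(\mathbf x^{(k+1)})\right).
$$

*Proof.* Write $\mathbf x=\mathbf x^{(k)}$, $\mathbf Q=\mathbf Q(\mathbf x)$, $\mathbf B=\beta\mathbf I-\mathbf Q$ and $\mathbf p=2\mathbf B\mathbf x$. By Lemma 2.1(c), $\mathbf 0\preceq2\mathbf B\preceq\tilde L\mathbf I$, so

$$
\|\mathbf p_i\|\le\|\mathbf p\|\le\sqrt2\,\tilde L,\qquad i=1,2.\tag{3.1}
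$$

For every $\mathbf y\in\mathcal M$,

$$
F(\mathbf x)-F(\mathbf x^{(k+1)})\ \ge\ \mathbf x^T\mathbf Q\mathbf x-\mathbf y^T\mathbf Q\mathbf y\ =\ \mathbf y^T\mathbf B\mathbf y-\mathbf x^T\mathbf B\mathbf x\ \ge\ \mathbf p^T(\mathbf y-\mathbf x).\tag{3.2}
$$

The first step uses Lemma 2.1(b) and the minimality of $\mathbf x^{(k+1)}$, the second uses $\|\mathbf y\|=\|\mathbf x\|$, and the third is $(\mathbf y-\mathbf x)^T\mathbf B(\mathbf y-\mathbf x)\ge0$. Maximizing the right-hand side over the unit vectors $\mathbf y_1,\mathbf y_2$ gives

$$
F(\mathbf x)-F(\mathbf x^{(k+1)})\ge\sum_{i=1}^2\left(\|\mathbf p_i\|-\mathbf p_i^T\mathbf x_i\right),\tag{3.3}
$$

where both summands are nonnegative.

By Lemma 2.1(a), $\nabla F(\mathbf x)=2\beta\mathbf x-\mathbf p$. Since $\mathcal P_{\mathbf x}\mathbf x=\mathbf 0$, we have $\nabla_{\mathcal M}F(\mathbf x)=-\mathcal P_{\mathbf x}\mathbf p$. Pythagoras' theorem and the inequality $s^2-t^2\le2s(s-t)$ now yield

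$$
\|\nabla_{\mathcal M}F(\mathbf x)\|^2=\sum_{i=1}^2\left(\|\mathbf p_i\|^2-(\mathbf p_i^T\mathbf x_i)^2\right)\le\sum_{i=1}^2 2\|\mathbf p_i\|\left(\|\mathbf p_i\|-\mathbf p_i^T\mathbf x_i\right).\tag{3.4}
$$

Inserting (3.1) and then (3.3) proves the lemma. □

#### 3.2.2. The rate of convergence

Since $2\sqrt2<4$, the next statement contains [1, Theorem 3.1], which is (3.5) with $C=4$.

**Theorem 3.1.** *Let $\{\mathbf x^{(k)}\}_{k\ge0}$ be any AMQ sequence, and let $C=2\sqrt2$. For every $N\ge0$,*

$$
\min_{k=0,\dots,N}\|\nabla_{\mathcal M}F(\mathbf x^{(k)})\|\le\sqrt{\frac{C\tilde L\,\bigl(F(\mathbf x^{(0)})-F_{\rm opt}\bigr)}{N+1}}.\tag{3.5}
$$

*Proof.* Summing Lemma 3.1 over $k=0,\dots,N$ gives

$$
(N+1)\min_{k=0,\dots,N}\|\nabla_{\mathcal M}F(\mathbf x^{(k)})\|^2\le C\tilde L\left(F(\mathbf x^{(0)})-F(\mathbf x^{(N+1)})\right),
$$

and $F(\mathbf x^{(N+1)})\ge F_{\rm opt}$. □

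## 4. The best constant

Centering the spectrum of $\mathbf B$ in (3.1) makes the argument sharp.

**Proposition 4.1.** *The smallest $C$ for which (3.5) holds for all data, all starting points and all $N\ge0$ is $1+\sqrt2$.*

*Proof.* In the proof of Lemma 3.1, the matrix $2\mathbf B-\frac{\tilde L}2\mathbf I$ has spectral norm at most $\frac{\tilde L}2$. Hence

$$
\|\mathbf p_i\|\le\tfrac{\tilde L}2\|\mathbf x_i\|+\left\|\left(2\mathbf B-\tfrac{\tilde L}2\mathbf I\right)\mathbf x\right\|\le\tfrac{1+\sqrt2}2\,\tilde L .
$$

Using this in place of (3.1) gives (3.5) with $C=1+\sqrt2$.

For the lower bound, take $d_1=d_2=2$ and $\tau_1=\tau_2=0$. Write $\mathbf x=(\mathbf a,\mathbf b)$ and define $\mathbf S$ by

$$
F(\mathbf x)=\mathbf x^T\mathbf S\mathbf x=\left(-a_1^2+\sqrt2\,a_2^2\right)+\left(b_1^2+\sqrt2\,b_2^2\right)-2a_1b_1 .
$$

The eigenvalues of $\mathbf S$ are $-\sqrt2$ and $\sqrt2$ (three times), so $\tilde L=4\sqrt2$. On $\mathcal M$ the three terms are at least $-1$, $1$ and $-2$, with equality at $\mathbf a=\mathbf b=(1,0)$. Thus $F_{\rm opt}=-2$.

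Start from $\mathbf a=(\cos\theta,\sin\theta)$ and $\mathbf b=(1,0)$. Then

$$
F(\mathbf x^{(0)})-F_{\rm opt}=\varphi(\theta):=(1+\sqrt2)\sin^2\theta+2(1-\cos\theta).
$$

The $\mathbf b$-block of $\nabla F(\mathbf x^{(0)})$ is a multiple of $\mathbf b$, so $\|\nabla_{\mathcal M}F(\mathbf x^{(0)})\|=|\varphi'(\theta)|$. The Taylor series of $\varphi$ at zero begins with $(2+\sqrt2)\theta^2$. Therefore (3.5) with $N=0$ forces

$$
C\ge\lim_{\theta\to0}\frac{\varphi'(\theta)^2}{\tilde L\,\varphi(\theta)}=\frac{4(2+\sqrt2)}{4\sqrt2}=1+\sqrt2 .\qquad\square
$$

The example uses $N=0$, so it does not exclude a better bound for large $N$.

## 5. Discussion

The proof never divides by a gradient norm or by $\tilde L$. Vanishing gradient blocks, $\tilde L=0$ and $d_i=1$ therefore need no separate treatment. The number of spheres enters only through $\|\mathbf x\|=\sqrt2$, and for the analogous problem on $m$ spheres the same argument gives (3.5) with $C=1+\sqrt m$.

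The minimality of $\mathbf x^{(k+1)}$ is needed in (3.2) against just one point, a maximizer of $\mathbf p^T\mathbf y$ over $\mathcal M$. The bound thus holds for any feasible update whose subproblem value is no larger than that point's. One such update is the shifted power step $\mathbf x_i^{(k+1)}=\mathbf p_i/\|\mathbf p_i\|$, with the block left unchanged if $\mathbf p_i=\mathbf 0$. It has the same worst-case guarantee without solving a semidefinite program, although an exact AMQ step may decrease $F$ much more.

## References

1. A. Beck, R. Sharon, A nonsmooth, nonconvex optimization approach over sphere constraints for variants of regularized CCA and SVD, *J. Ind. Manag. Optim.*, **22** (2026), 2301–2318. https://doi.org/10.3934/jimo.2026084
2. L. Peng, R. Vidal, Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples, arXiv:2305.14744, (2023).
3. Y. Li, L. Balzano, D. Needell, H. Lyu, Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization, arXiv:2312.10330, (2023).
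4. P. Horst, Relations among *m* sets of measures, *Psychometrika*, **26** (1961), 129–149.
5. M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre, Generalized power method for sparse principal component analysis, *J. Mach. Learn. Res.*, **11** (2010), 517–553. arXiv:0811.4724.
6. M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo, N. D. Vanli, Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs, *Math. Program.*, **195** (2022), 243–281. arXiv:1807.04428.
7. J. Kileel, J. M. Pereira, Subspace power method for symmetric tensor decomposition, arXiv:1912.04007, (2019).
8. K. Wang, J. M. Pereira, J. Kileel, A. Seigal, Multi-subspace power method for decomposing partially symmetric tensors, arXiv:2510.18627, (2025).
9. I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, *Comm. Pure Appl. Math.*, **63** (2010), 1–38.
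10. A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, *SIAM J. Optim.*, **25** (2015), 185–209.
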